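\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Linear Encoding Has Order-Optimal Overhead for Recognizing Uniform Patterns in Stationary Ergodic Noise over $GF(2^m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recognition of uniformly distributed patterns over $GF(2^m)$ under independent additive noise, when both memory and sensory data are compressed. The overhead of a system is the sum of its two compression rates minus twice its pattern rate. For stationary ergodic noise, we find the largest pattern rate of $GF(2)$-linear encoders, and we prove that nonlinear encoders cannot lower the overhead by more than an absolute constant factor. The constant is very large, but it does not depend on $m$, on the noise, or on the rates. The proof replaces an arbitrary encoder by a random linear one. This step holds for every noise distribution and uses the polynomial Freiman--Ruzsa theorem.
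\end{abstract}

\section{Introduction}
A recognition system with limited resources compares a short description of what it senses with short descriptions of what it has learned. Only the information common to the two descriptions helps it decide. The rest of what it stores or transmits is overhead. Linear encoders are attractive here, because the difference of two matching descriptions depends on the noise alone. A designer would like to know how well linear encoders can do, and how much is lost by using nothing else.

For memoryless environments, Westover and O'Sullivan \cite{WO} give inner and outer bounds on the achievable rates. The inner bound also appears in the work of Han \cite{Han} on hypothesis testing, and Pichler, Piantanida, and Matz \cite{PPM} describe the exact region by a multi-letter formula. Lai and O'Sullivan \cite{LO} propose two linear designs. Let the patterns be uniform, let $R$ be the smaller compression rate, and let $R_z$ be the entropy rate of the noise. Their truncation design achieves pattern rates below $R(1-R_z)$ for i.i.d. noise. Their main theorem turns a good linear code for a general noise into a system for pattern rates below $R-R_z$. They prove no converse. Recently Girish, Cung, and Telatar \cite{GCT} showed that truncation is the best linear encoding for certain tests on i.i.d. binary sources, including testing against independence. That result compares linear maps with one another.

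In this paper we compare linear encoders with all encoders, for uniform patterns over $GF(2^m)$. Theorem 1 gives the exact pattern rate of $GF(2)$-linear systems under stationary ergodic noise. It is at least as large as both rates of \cite{LO} and can exceed both. Theorem 2, the main result, shows that for such noise the overhead of this design is within an absolute constant factor of the least overhead of any system. We know of no earlier bound of this kind that is uniform in the field size and the noise, even for i.i.d. noise. For noise with no stationarity at all, we obtain a weaker statement that reverses the direction of \cite{LO}: a recognition system with small overhead yields a linear system with small overhead. Our constant is too large for numerical use, and we do not treat odd characteristic.

The proof uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao \cite{GGMT} together with the polar transform of Ar{\i}kan \cite{Arikan}. Abbe, Sandon, Shashkov, and Viazovska \cite{ASSV} earlier combined that theorem with polarization to study Reed--Muller codes. Cohen and Zakharov \cite{CZ} and Park \cite{Park} use it to find subspaces that capture part of the entropy of a distribution. Here the subspaces are built from the encoder alone, and they serve for all noise distributions at once.

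\section{Problem Definitions}
We use the environment, the recognition system, and the error criterion of \cite{LO}. Let $r=2^m$ and $N=nm$, and identify $GF(r)^n$ with $\mathbb{F}_2^N$ as an additive group. Logarithms are to base 2. Rates are in bits per binary digit, or equivalently in $r$-ary units per symbol, and lie in $[0,1]$.

The \emph{environment} has $M_c=\lceil 2^{NR_c}\rceil$ patterns $x_i$, drawn independently and uniformly from $\mathbb{F}_2^N$. An index $j$ is drawn uniformly, and the system observes $y=x_j+Z$. The noise $Z$ is independent of everything else. Unless we say otherwise, its distribution is arbitrary for each $n$. We write $X$ for a generic pattern and $Y=X+Z$. Note that $Y$ is uniform and independent of $Z$, so $(X,Y)$ and $(Y,X)$ have the same distribution.

A \emph{recognition system} has a memory encoder $f$ with at most $2^{NR_m}$ values and a sensory encoder $g$ with at most $2^{NR_s}$ values. It estimates $j$ from $\sigma=g(y)$ and the list $\mathcal{S}$ of all $s_i=f(x_i)$. The system is \emph{linear} if $f$ and $g$ are given by binary matrices. This class contains the $GF(r)$-linear systems of \cite{LO}.

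A triple $(R_c,R_m,R_s)$ is \emph{achievable} if some sequence of systems has error probability $P_e^n\to0$. Let $C(R_m,R_s)$ be the supremum of the achievable $R_c$, and let $C_{\rm lin}(R_m,R_s)$ be the supremum for linear systems. Throughout, $R=\min(R_m,R_s)$. The \emph{overhead} of a triple is
\[
\Delta=R_m+R_s-2R_c .
\]
Since $I(j;\sigma|\mathcal{S})\le I(j,\mathcal{S};\sigma)=I(s_j;\sigma)$, Fano's inequality gives the standard bound \cite{WO,PPM}
\begin{equation}\label{fano}
I(f(X);g(Y))\ge (1-P_e^n)NR_c-1 .
\end{equation}
Hence an achievable triple has $R_c\le R$, and its encoders satisfy
\begin{equation}\label{over}
H(f(X))\ge NR_c-o(N),\qquad H(f(X)|g(Y))+H(g(Y)|f(X))\le N\Delta+o(N).
\end{equation}

The noise enters our results through the functions
\[
L_n(R)=\frac1N\min\Big\{\sum_G p_G\,H(GZ):\ \sum_G p_G\rank G=NR\Big\},\qquad L(R)=\limsup_{n\to\infty}L_n(R),
\]
where $p$ ranges over probability distributions on binary $N\times N$ matrices. The function $L_n$ is convex, with $L_n(0)=0$ and $L_n(1)=H(Z)/N$. Replacing $G$ with some probability by the zero matrix, or by the identity, shows that
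\begin{equation}\label{lip}
0\le L_n(R')-L_n(R)\le R'-R\qquad\text{for }R\le R'.
\end{equation}
If $Z$ consists of the first $n$ symbols of a stationary process, block diagonal matrices show that $nL_n(R)$ is subadditive. Then $L=\lim_n L_n=\inf_nL_n$, and $R_z=L(1)$ is the entropy rate.

\section{Linear Encoding for Stationary Ergodic Noise}
The design uses one matrix $G$ of full row rank for both encoders, as in K\"orner and Marton \cite{KM}, and a set $\mathcal{T}$ of likely values of $GZ$. The system outputs $i$ if it is the only index with $\sigma+s_i\in\mathcal{T}$. It does not estimate $Z$, so $G$ need not come from a good code. For $i\ne j$ the vector $\sigma+s_i$ is uniform, and therefore
\begin{equation}\label{union}
P_e^n\le P(GZ\notin\mathcal{T})+2^{NR_c}\,|\mathcal{T}|\,2^{-\rank G}.
\end{equation}

\begin{theorem}
For uniform patterns over $GF(2^m)$ and stationary ergodic noise,
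\[
C_{\rm lin}(R_m,R_s)=R-L(R).
\]
\end{theorem}

\begin{IEEEproof}
For the converse, let $G$ be the encoder with the smaller rate, so that $\rank G\le NR$. By the symmetry of $(X,Y)$, data processing, and (\ref{lip}),
\[
I(f(X);g(Y))\le I(GX;Y)=\rank G-H(GZ)\le N(R-L_n(R)).
\]
Now apply (\ref{fano}).

For achievability, let $0<R_c<R-L(R)$. Take a nearly optimal distribution $p$ with rational weights at a rate slightly below $R$, and place its matrices along a diagonal in these proportions. After dependent rows are removed, this gives a matrix $G_0$ acting on some number $b$ of symbols, with $k$ rows, such that
\[
k\le bmR,\qquad k-h>bmR_c,\qquad\text{where } h=H(G_0Z_1^b).
\]
The sequence of noise blocks of length $b$ need not be ergodic, so we use all $b$ phases, as in \cite[Sec.~9.8]{Gal}. Let $t=\lfloor (n-b)/b^2\rfloor$. Form $b$ consecutive segments, each made of $t$ blocks followed by one unused symbol, and let $G$ apply $G_0$ to each block.

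Let $P_0$ be the distribution of $G_0Z_1^b$ and $\varphi_i=-\log P_0(G_0Z_{i+1}^{i+b})$. By the ergodic theorem for the $b$-fold shift, the averages of $\varphi_i$ along each residue class modulo $b$ converge almost surely. The mean of the $b$ limits is $h$, because the noise is ergodic. The blocks of segment $a$, for $0\le a<b$, correspond to the indices $i=a+bl$ with $at\le l<(a+1)t$. So the average of $\varphi_i$ over all $bt$ blocks tends to $h$ almost surely.

Let $\mathcal{T}$ be the set of vectors whose probability under $P_0^{\otimes bt}$ is at least $2^{-bt(h+\epsilon)}$. Then $P(GZ\notin\mathcal{T})\to0$, and the last term of (\ref{union}) is at most $2^{NR_c-bt(k-h-\epsilon)}$. Since $N/(bt)\to bm$, this tends to zero for small $\epsilon$.
\end{IEEEproof}

\begin{corollary}
Under the assumptions of Theorem 1, $C_{\rm lin}\ge R(1-R_z)\ge R-R_z$. If $r=2$, then $C_{\rm lin}=R(1-R_z)$. If the noise is i.i.d., then $L=L_1$.
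\end{corollary}

\begin{IEEEproof}
Convexity gives $L(R)\le RR_z$. Next, reduce any $G$ to independent rows whose last nonzero entries are in distinct positions. Take the rows whose last nonzero entry lies in symbol $t$, and let $G_t$ be their restriction to that symbol. Then $\sum_t\rank G_t=\rank G$, and the chain rule gives
\[
H(GZ)\ge\sum_tH(G_tZ_t|Z_1,\dots,Z_{t-1}).
\]
For $r=2$ each term is at least $R_z\rank G_t$. For i.i.d. noise each term is at least $mL_1(\rank G_t/m)$, and convexity gives $L_n\ge L_1$.
\end{IEEEproof}

As an example, let $r=4$ and $R=1/2$. Let all noise bits be independent, Bernoulli $q$ in the first bit of each symbol and Bernoulli $1/2$ in the second. With $h_2$ the binary entropy, truncation achieves $(1-h_2(q))/4$, and $R-R_z$ is not positive. Keeping the first bit of every symbol achieves $(1-h_2(q))/2$.

For i.i.d. noise, the rate of Theorem 1 lies within the inner bound of \cite{WO} with time sharing, and nonlinear encoders can do strictly better. For binary Bernoulli $q$ noise with $0<q<1/2$, symmetric test channels with crossover $a$ give the ratio $R_c/R=(1-h_2(a*a*q))/(1-h_2(a))$, where $*$ is binary convolution. This exceeds $1-h_2(q)$ for small $a>0$. The next section limits all such gains.

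\section{Arbitrary Encoding for Arbitrary Independent Noise}
From now on $J=8000$ and $K=2^{2J+12}$. We have not tried to optimize these constants.

\begin{theorem}
For uniform patterns over $GF(2^m)$ and any independent additive noise,
\begin{equation}\label{conv}
C(R_m,R_s)\le\frac{R_m+R_s}{2}-\frac{L(R)}{2K+1}.
\end{equation}
If the noise is stationary and ergodic, then for all $R_m$ and $R_s$,
\begin{equation}\label{main}
R_m+R_s-2C_{\rm lin}(R_m,R_s)\le(2K+2)\big(R_m+R_s-2C(R_m,R_s)\big),
\end{equation}
and $L(R)/(2K+1)\le R-C(R,R)\le L(R)$.
\end{theorem}

Theorem 2 is a consequence of the following result on a single block.

\begin{theorem}
Let $X$ be uniform on $\mathbb{F}_2^N$ and let $f$ be any function on $\mathbb{F}_2^N$. There are binary matrices $G_u$, $0<u<1$, which depend only on $f$ and whose row spaces are nonincreasing in $u$, such that
\begin{equation}\label{rank}
\int_0^1\rank G_u\,du=H(f(X)),
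\end{equation}
and such that for every $Z$ independent of $X$ and every function $g$,
\begin{equation}\label{round}
\int_0^1H(G_uZ)\,du\le K\big[H(f(X)|g(X+Z))+H(g(X+Z)|f(X))\big].
\end{equation}
\end{theorem}

Theorem 3 is proved in Section V.

\begin{IEEEproof}[Proof of Theorem 2]
Take an achievable triple, and let $\rho_n=H(f(X))/N$. Theorem 3 and (\ref{over}) give $L_n(\rho_n)\le K\Delta+o(1)$. Also $R-\rho_n\le R-R_c+o(1)\le\Delta/2+o(1)$. By (\ref{lip}), $L(R)\le(K+\frac12)\Delta$, which gives (\ref{conv}). For stationary ergodic noise, Theorem 1 shows that the left side of (\ref{main}) is $|R_m-R_s|+2L(R)$. Since $R_c\le R$, we have $|R_m-R_s|\le\Delta$, and (\ref{main}) follows. The last claim combines (\ref{conv}) with Theorem 1.
\end{IEEEproof}

Without stationarity, time sharing among the matrices $G_u$ may be impossible. A single one of them still gives a linear design.

\begin{corollary}
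Let $(R_c,R_m,R_s)$ be achievable with overhead $\Delta$, for uniform patterns over $GF(2^m)$ and any independent additive noise. For $0<\eta<R_c$, linear systems with both compression rates equal to $R_c-\eta$ achieve every pattern rate below $R_c-\eta-K\Delta/\eta$. In particular, $C_{\rm lin}(R_m,R_s)\ge R_c-2\sqrt{K\Delta}$.
\end{corollary}

\begin{IEEEproof}
By (\ref{rank}), $H(f(X))\le\eta N+\rank G_\eta$. By (\ref{over}), we can delete rows of $G_\eta$ to obtain $G$ of full row rank $N(R_c-\eta)-o(N)$, not exceeding $N(R_c-\eta)$. Fix $\tau>K\Delta/\eta$, and let $\mathcal{T}=\{v:P(GZ=v)\ge2^{-N\tau}\}$. By (\ref{union}), it is enough to show that $P(GZ\notin\mathcal{T})\to0$.

Suppose this probability is at least $\epsilon>0$ along a subsequence, and let $\tilde Z$ be $Z$ conditioned on $GZ\notin\mathcal{T}$. Under $\tilde Z$ the original system has error at most $P_e^n/\epsilon\to0$, so (\ref{over}) holds for $\tilde Z$. The matrices $G_u$ do not depend on the noise, and hence
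\[
\eta H(G\tilde Z)\le\int_0^\eta H(G_u\tilde Z)\,du\le KN\Delta+o(N).
\]
But each value of $G\tilde Z$ has probability at most $2^{-N\tau}/\epsilon$, so $H(G\tilde Z)\ge N\tau+\log\epsilon$. This is a contradiction. The last claim is trivial unless $\sqrt{K\Delta}<R_c$, and then we let $\eta$ decrease to $\sqrt{K\Delta}$.
\end{IEEEproof}

Two features of Theorem 2 are needed. First, the overhead must count both compression rates. Take binary Bernoulli $q$ noise, $R_s=1$, and a fixed $R_m=1-h_2(a)$ with $0<a<1/2$. The inner bound of \cite{WO} gives $R_m-C\le h_2(a*q)-h_2(a)=O(q)$, whereas $R_m-C_{\rm lin}=R_mh_2(q)$. The ratio is unbounded as $q\to0$.

Second, no constant works for all characteristics. Over a large prime field $GF(p)$, let the noise be i.i.d. and uniform on $\{0,1\}$, and let each encoder use one bit per symbol. The argument of Corollary 1 shows that linear systems have $\Delta/R\ge2/\log p$. Recording whether each symbol is below $p/2$ gives $\Delta/R=O((\log p)/p)$. We do not know whether (\ref{main}) holds for each odd $p$ with a constant depending only on $p$.

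\section{Proof of Theorem 3}
We first show that polarization produces nearly linear structure within a bounded window. We then use this twice, once for a channel defined by the encoder and once for the noise. Finally, a random walk adds up the resulting bounds over all time scales.

\subsection{Sources and channels}
Let $E$ be a finite-dimensional space over $\mathbb{F}_2$. A \emph{source} $A=(A\,|\,Q)$ on $E$ is a random vector in $E$ with side information $Q$ taking finitely many values. Put $\HH(A)=H(A|Q)$ and $\DD(A)=\dim E-\HH(A)$. Sums of sources are independent sums that keep all side information. With $(A'|Q')$ an independent copy, the polar transforms \cite{Arikan} are
\[
A^-=(A+A'\,|\,Q,Q'),\qquad A^+=(A\,|\,A+A',Q,Q').
\]
They satisfy
\begin{equation}\label{polar}
\HH(A^-)+\HH(A^+)=2\HH(A),\qquad \HH(A^+)\le\HH(A)\le\HH(A^-).
\end{equation}
For a word $w$ in the letters $+$ and $-$, the source $A^w$ is obtained by applying the letters from left to right.

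The \emph{channel of} $A$ maps $x\in E$ to $(x+A,Q)$. Using it $k$ times on the same input is equivalent to using once the channel of
\[
A^{(k)}=(A_1\,|\,A_1+A_2,\dots,A_1+A_k,Q_1,\dots,Q_k).
\]
We have $A^+=A^{(2)}$, and the channel of $A^-$ is a degraded version of that of $A$. So the channel of $A^w$ can be simulated from $2^{|w|}$ uses of the channel of $A$.

For a source $B$, let $I_A(B)=\HH(A+B)-\HH(A)$. This is the mutual information across the channel of $A$ with input $B$, given the side information of $B$. For a subspace $W$, let $U_W$ be uniform on $W$ and write $I_A(W)=I_A(U_W)$. We have
\begin{equation}\label{sub}
I_{A^{(k)}}(B)\le kI_A(B),\qquad I_A(B^+)\le I_A(B),\qquad I_A(B^-)\le2I_A(B).
\end{equation}
The first bound holds because the outputs are independent given the input, and the second because conditioning reduces entropy. The third follows by applying data processing to $I(B,B';A+B+B')=I(B;A+B+B')+I(B';A+B')$, with all side information given.

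For a random vector $S$ and a subspace $W$, define the nonnegative numbers
\[
\alpha=H(S+U_W)-\dim W=H(S\bmod W),\qquad\beta=H(S+U_W)-H(S).
\]
Thus $\dim W=H(S)+\beta-\alpha$. Let $\gamma(S)$ be the minimum of $\alpha+\beta$ over $W$. For a source, $\gamma$ is the average of this minimum over the values of the side information. The only deep result we use is \cite[Theorem 1.8]{GGMT} for two equal distributions. It states that, with $S'$ an independent copy of $S$,
\begin{equation}\label{pfr}
\gamma(S)\le11\big(H(S+S')-H(S)\big).
\end{equation}

\subsection{Polarization in a bounded window}
The first lemma is the ``endgame'' argument of \cite{GGMT}, which includes the entropic Balog--Szemer\'edi--Gowers lemma of Tao \cite{Tao}.

\begin{lemma}\label{end}
For every source $A$, the number $\iota(A)=\HH(A^{-+})-\HH(A^{+-})$ is nonnegative, and $\gamma(A^{+-})\le33\,\iota(A)$.
\end{lemma}

\begin{IEEEproof}
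Take four independent copies of $A$, and let $\Sigma=(A_1+\dots+A_4,Q_1,\dots,Q_4)$. Put $T_1=A_1+A_2$, $T_2=A_1+A_3$, and $T_3=T_1+T_2$. Then $A^{-+}=(T_1|\Sigma)$ and $A^{+-}=(T_2|T_1,\Sigma)$. By symmetry the three entropies $H(T_i|\Sigma)$ have a common value $h$, so $\iota=I(T_1;T_2|\Sigma)\ge0$.

Let $T_2'$ be a conditionally independent copy of $T_2$ given $(T_1,\Sigma)$, and let $T_3'=T_1+T_2'$. Each of the pairs $(T_2,T_2')$ and $(T_3,T_3')$ determines $T_2+T_2'$, and together they determine $T_1$. Submodularity gives
\[
H(T_2+T_2'|\Sigma)\le4h-H(T_1,T_2,T_2'|\Sigma)=4h-(3h-2\iota)=h+2\iota.
\]
Therefore $H(T_2+T_2'|T_1,\Sigma)-H(T_2|T_1,\Sigma)\le3\iota$. Apply (\ref{pfr}) for each value of $(T_1,\Sigma)$ and average.
\end{IEEEproof}

For a letter $b$, let $\mathcal{W}_b^{\nu}$ be the set of finite words, including the empty word, in which every occurrence of $b$ lies among the last $\nu-1$ positions. Write $\mathcal{W}_b=\mathcal{W}_b^J$. This set has at most $2^{J-1}$ words of each length.

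\begin{lemma}\label{window}
Let $(\Phi,b)$ be either $(\HH,+)$ or $(\DD,-)$. For every source $A$,
\[
\Phi(A)\le\sum_{w\in\mathcal{W}_b}2^{-|w|}\max\big\{0,\ \Phi(A^{w+-})-8\gamma(A^{w+-})\big\}.
\]
\end{lemma}

\begin{IEEEproof}
Assume $\Phi(A)>0$, and let $a$ be the letter other than $b$. By (\ref{polar}), there is a random infinite word $\omega$ that begins with $w$ with probability
\[
\mu(w)=2^{-|w|}\Phi(A^w)/\Phi(A),
\]
and $\mu(wa)\ge\mu(w)/2$ for all $w$. Since $\Phi\le\dim E$, the first position $T$ of $b$ in $\omega$ has finite mean. The prefix of $\omega$ of length $t$ belongs to $\mathcal{W}_b^\nu$ exactly when $t\le T+\nu-2$.

Put $p_i=P(\omega_{T+i}=b)$ and $P_\nu=p_0+\dots+p_{\nu-1}$, so that $P_\nu\ge p_0=1$. With sums over $w\in\mathcal{W}_b^\nu$,
\begin{align}
\sum_w\mu(wba)&\ge\frac12\sum_w\mu(wb)=\frac{P_\nu}2,\label{mass}\\
\sum_w\big(\mu(wab)-\mu(wba)\big)&=\EE\sum_{t=0}^{T+\nu-2}\big(\mathbf{1}\{\omega_{t+2}=b\}-\mathbf{1}\{\omega_{t+1}=b\}\big)\le p_\nu.\label{tele}
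\end{align}
Some $1\le\nu\le J$ has $p_\nu\le P_\nu/1056$. Otherwise $P_J\ge(1057/1056)^{J-1}>1056$, and then $p_J>1$. Fix such a $\nu$.

For both choices of $(\Phi,b)$ we have $\mu(wab)-\mu(wba)=2^{-|w|-2}\iota(A^w)/\Phi(A)\ge0$. In particular $\mu(w{+}{-})\ge\mu(wba)$. Lemma \ref{end}, (\ref{mass}), and (\ref{tele}) now give
\[
\sum_{w\in\mathcal{W}_b^\nu}2^{-|w|-2}\,\frac{\Phi(A^{w+-})-8\gamma(A^{w+-})}{\Phi(A)}\ge\frac{P_\nu}2-264\,p_\nu\ge\frac14 .
\]
Since $\mathcal{W}_b^\nu\subseteq\mathcal{W}_b$, the lemma follows.
\end{IEEEproof}

\subsection{Repeating a weak channel}
For a subspace $F$ of the dual space $E^*$, let $Fx$ denote the values at $x$ of the functionals in $F$. For a source $(B|Q)$ and an independent uniform $X$, put
\[
d_q(F)=\dim F-H(FB|Q=q)=I(FX;X+B|Q=q),
\]
and let $d_B(F)$ be its average over $q$. The function $d_q$ is supermodular on subspaces, because entropy is submodular. The next proof adds up subspaces attached to independent values of the side information. A similar local-to-global step is used in \cite{CZ}.

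\begin{lemma}\label{square}
Let $M\ge1$ be an integer. If $d_{B^{(M)}}(F)<\frac18\dim F$ for every $F\ne0$, then
\[
\DD(B^-)-\gamma(B^-)\le 8\dim E/M^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda(F)=\EE_q\max_{V\subseteq F}[d_q(V)-\frac14\dim V]$. We first prove that
\begin{equation}\label{lam}
\Lambda(F)\le\dim F/M\qquad\text{for all }F.
\end{equation}
Choose $F\ne0$ to maximize $\rho=\Lambda(F)/\dim F$, and let $V_q\subseteq F$ attain the inner maximum. Adding one dimension raises $d_q$ by at most one. Comparing $V_q$ with $V_q\cap F'$ therefore shows that, for every $F'\subseteq F$,
\[
\EE_q\big[\dim(V_q+F')-\dim F'\big]\ge\Lambda(F)-\Lambda(F')\ge\rho(\dim F-\dim F').
\]
Use the channel $M$ times on $X$, with outputs $(Y_i,q_i)$. Put $F_0=0$ and $F_i=F_{i-1}+V_{q_i}$. The last bound gives $\EE\dim F_M\ge(1-(1-\rho)^M)\dim F$. For fixed $q_1,\dots,q_M$,
\begin{align*}
I(FX;Y_1,\dots,Y_M)&\stackrel{(a)}{\ge}\sum_iI(F_iX;Y_i|F_{i-1}X)=\sum_i\big[d_{q_i}(F_i)-d_{q_i}(F_{i-1})\big]\\
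&\stackrel{(b)}{\ge}\sum_i\big[d_{q_i}(V_{q_i})-d_{q_i}(V_{q_i}\cap F_{i-1})\big]\stackrel{(c)}{\ge}\tfrac14\dim F_M,
\end{align*}
where (a) uses the chain rule, (b) is supermodularity, and (c) uses the optimality of $V_{q_i}$. If $\rho\ge1/M$, averaging gives $d_{B^{(M)}}(F)\ge\frac14(1-e^{-1})\dim F$, contrary to the hypothesis. This proves (\ref{lam}).

Now let $F^q$ maximize $d_q(V)-\frac12\dim V$ over all $V\subseteq E^*$. The maximum is nonnegative, so $\frac14\dim F^q\le d_q(F^q)-\frac14\dim F^q$. By (\ref{lam}), $\EE\dim F^q\le4\dim E/M$.

Fix the side information $(q,q')$ of $B^-$, and write $S=B+B'$ and $F=F^{q'}$. For any $V\subseteq E^*$,
\begin{align*}
H(VS)&=H((V\cap F)S)+H(VS\,|\,(V\cap F)S)\\
&\stackrel{(d)}{\ge}H((V\cap F)B)+H(VB'|FB')\\
&\stackrel{(e)}{\ge}H((V\cap F)B)+\tfrac12\big(\dim V-\dim(V\cap F)\big),
\end{align*}
where (d) conditions the first term on $B'$ and the second on $(B,FB')$, and (e) compares the maximizer $F$ with $V+F$. Equivalently,
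\[
\tfrac12\dim V-H(VS)\le d_q(V\cap F)-\tfrac12\dim(V\cap F).
\]
Take $V$ to be the annihilator of a subspace $W$ that attains $\gamma(S)$. Then $H(VS)=\alpha$ and $\dim V=\DD(S)+\alpha-\beta$, so the left side equals $\frac12(\DD(S)-\gamma(S))$. The average of the right side over $q$ is at most $\Lambda(F)\le\dim F^{q'}/M$. Averaging over $q'$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{amp}
Let $0<\lambda\le1$, and suppose $I_A(W)\ge\lambda\dim W$ for every subspace $W$. There is an integer $k\le2^{J+6}/\lambda$ such that $I_{A^{(k)}}(W)\ge\frac18\dim W$ for every $W$.
\end{lemma}

\begin{IEEEproof}
Let $k$ be the power of two with $2^{J+5}/\lambda\le k<2^{J+6}/\lambda$. We claim that for any source $P$ on a nonzero space $W$ with $\DD(P)\ge\lambda\dim W$, some nonzero $F\subseteq W^*$ has $d_{P^{(k)}}(F)\ge\frac18\dim F$.

Suppose not. Let $w$ have length $t-1$, where $2^t\le k$. By channel simulation and data processing, Lemma \ref{square} applies to $B=P^{w+}$ with $M=k/2^t$. For longer words we use $\DD\le\dim W$. Lemma \ref{window} for $(\DD,-)$ then gives
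\[
\frac{\DD(P)}{\dim W}\le2^J\Big(\sum_{2^t\le k}\frac{8\cdot2^t}{k^2}+\sum_{2^t>k}2^{-t}\Big)\le\frac{17\cdot2^J}{k}<\lambda.
\]
This contradiction proves the claim.

We now induct on $\dim W$, the case $W=0$ being trivial. Let $\Pi$ be a linear projection onto $W$. On inputs from $W$, the channel of $A$ is equivalent to that of the source $P=(\Pi A\,|\,A+\Pi A,Q)$ on $W$, and $\DD(P)=I_A(W)$. Take $F$ from the claim, and let $W'=\{x\in W:Fx=0\}$. Given $FU_W$, the input $U_W$ is uniform on a coset of $W'$. The chain rule and translation invariance give
\[
I_{A^{(k)}}(W)=d_{P^{(k)}}(F)+I_{A^{(k)}}(W')\ge\tfrac18(\dim F+\dim W')=\tfrac18\dim W .
\]
\end{IEEEproof}

\subsection{The noise at all time scales}
For a source $B$, let $B^{[\ell]}$ be the result of $\ell$ minus steps followed by one plus step. Among $2^{\ell+1}$ independent copies of $B$, it is the sum of the first half, given the total sum and all side information.

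\begin{lemma}\label{key}
Let $0\le\lambda\le1$, and suppose $I_A(W)\ge\lambda\dim W$ for every subspace $W$. Then for every source $B$,
\[
\lambda\,\HH(B)\le K\sum_{\ell\ge0}2^{-\ell-1}I_A(B^{[\ell]}).
\]
\end{lemma}

\begin{IEEEproof}
Assume $\lambda>0$, take $k$ from Lemma \ref{amp}, and put $\bar A=A^{(k)}$. For a random vector $S$, let $W$ attain $\gamma(S)$. Data processing for the input $U_W$ gives
\[
\HH(\bar A+U_W)\le\HH(\bar A+S+U_W)\le\HH(\bar A+S)+\beta .
\]
Hence $8I_{\bar A}(S)\ge\dim W-8\beta\ge H(S)-8\gamma(S)$. Averaging over side information and using (\ref{sub}), we get $\HH(S)-8\gamma(S)\le8kI_A(S)$ for every source $S$. Lemma \ref{window} for $(\HH,+)$ now gives
\[
\HH(B)\le8k\sum_{w\in\mathcal{W}_+}2^{-|w|}I_A(B^{w+-}).
\]
Each word $w{+}{-}$ in this sum consists of $\ell$ minus signs, a plus sign, and a word $v$ with $|v|\le J$. By (\ref{sub}), its term is at most
\[
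2^{-|w|}\,2^{|v|}I_A(B^{[\ell]})=4\cdot2^{-\ell-1}I_A(B^{[\ell]}).
\]
For each $\ell$ there are fewer than $2^{J+1}$ words $v$. Finally, $8k\cdot4\cdot2^{J+1}\le K/\lambda$.
\end{IEEEproof}

\subsection{Construction of the linear encoders}
\begin{IEEEproof}[Proof of Theorem 3]
Let $\psi(W)=H(f(X)|X\bmod W)$. Then $\psi(0)=0$ and $\psi(\mathbb{F}_2^N)=H(f(X))$. For $W\subseteq W'$, the difference $\psi(W')-\psi(W)$ lies between $0$ and $\dim W'-\dim W$. We build a chain of subspaces in the manner of Harder and Narasimhan \cite{HN}. Start with $W_0=0$, and choose $W_i\supsetneq W_{i-1}$ to minimize
\[
\lambda_i=\frac{\psi(W_i)-\psi(W_{i-1})}{\dim W_i-\dim W_{i-1}},
\]
until $W_c=\mathbb{F}_2^N$. Since $W_{i+1}$ was a candidate at step $i$, we have $0\le\lambda_1\le\dots\le\lambda_c\le1$. Put $\lambda_0=0$ and $\lambda_{c+1}=1$, and let $G_u$ have kernel $W_i$ for $\lambda_i\le u<\lambda_{i+1}$.

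Write $W_i=W_{i-1}\oplus E_i$. Let $x^i$ be the component of $x$ in $E_i$, so that $x^{>i}$ represents $x\bmod W_i$. Define two sources on $E_i$:
\[
A_i=(X^i\,|\,f(X),X^{>i}),\qquad B_i=(Z^i\,|\,Z^{>i}).
\]
Then $\rank G_u=\sum_{i:\lambda_i>u}\dim E_i$ and $H(G_uZ)=\sum_{i:\lambda_i>u}\HH(B_i)$, with $i$ ranging over $1,\dots,c$. Integration gives (\ref{rank}) and
\begin{equation}\label{int}
\int_0^1H(G_uZ)\,du=\sum_i\lambda_i\HH(B_i).
\end{equation}

Let $(S|Q)$ be a source on $E_i$ that is independent of $X$. Both $X^i$ and $X^i+S$ are uniform given $(X^{>i},Q)$, so
\begin{align}
I_{A_i}(S)&=H(f(X)|X^i+S,X^{>i},Q)-H(f(X)|X^i,X^{>i})\nonumber\\
&=I(f(X);X^i\,|\,X^i+S,X^{>i},Q).\label{ident}
\end{align}
In particular, for $W\subseteq E_i$,
\[
I_{A_i}(W)=\psi(W_{i-1}+W)-\psi(W_{i-1})\ge\lambda_i\dim W .
\]
Thus Lemma \ref{key} applies to $A_i$ with $\lambda=\lambda_i$.

Let $X_0,\dots,X_{2^\kappa}$ be a random walk that starts from the uniform distribution and whose steps are independent copies of $Z$. Write $\mathbf{X}$ for the walk and $\mathbf{f}$ for the sequence of labels $f(X_t)$. Let $\Xi_{i,\ell}$ consist of $\mathbf{X}^{>i}$ and of the $X_t^i$ with $t$ divisible by $2^\ell$. Let $O_\ell$ be the set of odd multiples of $2^\ell$ in $[0,2^\kappa]$. Then
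\begin{align*}
H(f(X))+2^\kappa H(f(X+Z)|f(X))&\stackrel{(a)}{\ge}H(\mathbf{f})=\sum_iI(\mathbf{f};\mathbf{X}^i|\mathbf{X}^{>i})\\
&\stackrel{(b)}{\ge}\sum_i\sum_{\ell<\kappa}I(\mathbf{f};\Xi_{i,\ell}|\Xi_{i,\ell+1})\\
&\stackrel{(c)}{\ge}\sum_i\sum_{\ell<\kappa}\sum_{t\in O_\ell}I(f(X_t);X_t^i|\Xi_{i,\ell+1})\\
&\stackrel{(d)}{=}\sum_i\sum_{\ell<\kappa}2^{\kappa-\ell-1}I_{A_i}(B_i^{[\ell]}),
\end{align*}
where
\begin{itemize}
\item[(a)] holds because each pair $(X_{t-1},X_t)$ is distributed as $(X,X+Z)$;
\item[(b)] is the chain rule, with the term $I(\mathbf{f};\Xi_{i,\kappa}|\mathbf{X}^{>i})$ dropped;
\item[(c)] holds because $\mathbf{X}^i$ is a Markov chain given $\mathbf{X}^{>i}$, so the midpoints $X_t^i$, $t\in O_\ell$, are independent given $\Xi_{i,\ell+1}$;
\item[(d)] is (\ref{ident}). Indeed, $X_t$ is uniform and independent of all the steps. Let $S$ be the $E_i$ component of the sum of the $2^\ell$ steps before time $t$. Knowing $\Xi_{i,\ell+1}$ is the same as knowing $X_t^i+S$, $X_t^{>i}$, the components above $i$ of all steps, and the $E_i$ component of the sum over each consecutive block of $2^{\ell+1}$ steps. The blocks other than the one centered at $t$ are independent of the rest. Given the data on the steps of that block, $S$ is the source $B_i^{[\ell]}$.
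\end{itemize}
Divide by $2^\kappa$ and let $\kappa\to\infty$. Lemma \ref{key} and (\ref{int}) give, for every $Z$,
\begin{equation}\label{same}
\int_0^1H(G_uZ)\,du\le K\,H(f(X+Z)|f(X)).
\end{equation}

To allow a different sensory encoder, let $Z'$ be an independent copy of $Z$, and put $Y=X+Z$ and $X'=Y+Z'$. The pair $(X',Y)$ is distributed as $(X,Y)$, so
\[
H(f(X')|f(X))\le H(g(Y)|f(X))+H(f(X)|g(Y)).
\]
Apply (\ref{same}) to the noise $Z+Z'$, and use $H(G_uZ)\le H(G_u(Z+Z'))$. This proves (\ref{round}).
\end{IEEEproof}

Note that some result of the strength of (\ref{pfr}) is needed, because Theorem 2 for i.i.d. noise implies it with a larger constant. Let $S$ be a random vector in $\mathbb{F}_2^m$, and put $\delta=H(S+S')-H(S)$. Use independent copies of $S$ as the noise symbol and as the noises of two additive test channels in the inner bound of \cite{WO}. This gives $R_m=R_s=1-H(S)/m$ and, by (\ref{sub}), overhead at most $4\delta/m$. Theorem 2 and Corollary 1 then give a random matrix $G$ of mean rank $m-H(S)$, for which $H(GS)$ has mean at most $(4K+2)\delta$. Taking $W=\ker G$ and averaging shows that $\gamma(S)\le(8K+4)\delta$.

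\end{document}
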